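# AMPLIFICATION OF ERRORS ALONG TYPICAL TRAJECTORIES OF STEEPEST DESCENT IN SINGULAR ANALYTIC MINIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** General estimates of the total error for the continuous steepest descent contain the factor $e^{LT}$, and in a singular problem the time $T$ needed for accuracy $\varepsilon$ grows as a power of $1/\varepsilon$. We study this factor for a real analytic objective, whose critical points may be non-isolated and arbitrarily degenerate. We prove that, outside a null set of initial points, the negative part of the least eigenvalue of the Hessian is integrable over $[0,\infty)$ along every bounded non-oscillating trajectory. By the non-oscillation theorem of a recent preprint, which we quote, every bounded trajectory is non-oscillating. Along the trajectories covered, sufficiently small errors are amplified only by a constant, which depends on the initial point. Euler's method then finds the limit point in polynomially many steps in $1/\varepsilon$, with $O(\log(1/\varepsilon))$ digits. Examples show that neither the null set nor analyticity can be dropped.

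**Key words.** Unconstrained minimization, singular problems, gradient flow, round-off error, Hardy field, subanalytic set.

**AMS(MOS) subject classifications.** 65K05, 65L70, 37C75, 32B20

## 1. Introduction.

Let $f:R^n\to R$ be real analytic. The continuous steepest descent from $x_0$ is the solution of the Volterra system

$$x(t)=x_0-\int_0^t\nabla f(x(\tau))\,d\tau,\qquad t\ge0. \tag{1}$$

By the theorem of Łojasiewicz [12], a bounded solution has finite length and tends to a critical point $x_\infty$, and

$$\|x(t)-x_\infty\|=O(t^{-\beta}) \tag{2}$$

for some $\beta\in(0,1]$. The problem is to compute the trajectory, and the point $x_\infty$ that it selects, with pre-assigned accuracy $\varepsilon$.

Zhuzhunashvili and Tvalodze [18] estimated the inherent error, the error of the method and the round-off error for (1). Each estimate contains $e^{LT}$, where $L$ is the Lipschitz constant of $\nabla f$ and $T$ is the integration time. In a singular problem $T$ is a power of $1/\varepsilon$. The estimates then require exponentially many steps, and a number of digits that is itself a power of $1/\varepsilon$. We ask whether such amplification really takes place.

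Let $\mu_1(x)\le\dots\le\mu_n(x)$ be the eigenvalues of $\nabla^2f(x)$, and put

$$\lambda(x)=\max\{0,-\mu_1(x)\},\qquad \Lambda=\Lambda(x_0)=\int_0^\infty\lambda(x(t))\,dt .$$

Small errors propagate according to the equation in variations

$$\dot v=-\nabla^2f(x(t))\,v, \tag{3}$$

whose solutions satisfy $\|v(t)\|\le e^{\Lambda}\|v(\tau)\|$ for $t\ge\tau\ge0$.

A bounded trajectory is called *non-oscillating* if, for every subanalytic set, it eventually stays inside the set or eventually stays outside it. Our main result, Theorem 1, is that $\Lambda(x_0)<\infty$ for almost every $x_0$ whose trajectory is bounded and non-oscillating. No convexity, growth or nondegeneracy condition is imposed, and $x_\infty$ need not be a minimum.

The assertion

$$\textit{every bounded solution of (1) is non-oscillating} \tag{NO}$$

is a strengthening of Thom's gradient conjecture, which was proved in [9]. It was long conjectured, and we quote it from the recent preprint [13] without re-examining the proof. It is used only in Corollary 1, to remove the hypothesis of non-oscillation.

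## 2. Estimates for the Equation in Variations.

A *Hardy field* is a field of germs at $+\infty$ of real functions that is closed under differentiation. Its elements are eventually monotone and of constant sign. We write $a\prec b$ if $a/b\to0$, and $a\asymp b$ if $a/b$ has a finite nonzero limit. The notation $a\preceq b$ covers both cases. The classes of $\asymp$ are called *orders* and form a multiplicative group. Put $a^\dagger=a'/a$.

The derivative of a bounded element has a limit, which must be zero. Applying this also to $1/\nu$, we get

$$a\preceq1\ \Rightarrow\ a^{(j)}\to0\quad(j\ge1),\qquad\qquad \nu\succeq1\ \Rightarrow\ \nu^\dagger\prec\nu. \tag{4}$$

Fix a cube $[-r,r]^n$ with integer $r\ge1$. We call a set or a function *definable* if it is given by a first-order formula, without real parameters, built from $+,\cdot,<$ and the restriction of $f$ to the cube. There are only countably many such objects, and all are globally subanalytic.

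The following known facts are used.

**(F1)** For each $k$, a definable function is $C^k$ outside a closed definable null set. A definable family of nonempty sets has a definable selection [4].

**(F2)** Along a non-oscillating curve in $R^n$, the germs of globally subanalytic functions form a field whose group of orders has rational rank at most $n$ [5, §3].

**(F3)** Every Hardy field lies in a maximal one, $\mathcal H$. The field $\mathcal H$ contains $R$ and is real closed. It is closed under integration, exponentiation, and taking the sine and cosine of bounded elements. Every monic linear differential operator over $\mathcal H[\mathrm i]$ is a product of first-order operators over $\mathcal H[\mathrm i]$ [2,3].

**(F4)** (Levinson's theorem; see [6, Ch. 1].) Let $\mu_1(t)\le\dots\le\mu_n(t)$ be continuous, and let the matrix $N(t)$ be integrable on $[t_0,\infty)$. Then the system $\dot w=(-\operatorname{diag}\mu_i+N)w$ has solutions $(e_i+o(1))\exp(-\int_{t_0}^t\mu_i)$, $1\le i\le n$, where $e_i$ are the coordinate vectors.

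**(F5)** A bounded subanalytic set is a finite union of subanalytic pieces with the following property. Any two points $p,q$ of a piece are joined within it by a piecewise $C^1$ arc of length at most $M\|p-q\|$, where $M$ depends only on the dimension of the ambient space [8,10].

Call a trajectory *regular* if it lies in the open cube, is non-oscillating, and none of the points $x(1),x(2),\dots$ belongs to a definable null set. The maps $x_0\mapsto x(k)$ are diffeomorphisms onto their images, so the last condition excludes only a null set of initial points.

Fix a regular trajectory. By (F1), every definable $G$ is smooth of any prescribed finite order near its tail. Hence the germs $G(x(t))$ form a Hardy field $\mathcal K$, which is closed under roots of positive elements. Choose a maximal Hardy field $\mathcal H\supset\mathcal K$.

**Lemma 1.** *Equation (3) has solutions*

$$v_i=(q_i+o(1))E_i,\qquad E_i(t)=\exp\Big(-\int_{t_0}^t\mu_i(x(\tau))\,d\tau\Big),\qquad 1\le i\le n, \tag{5}$$

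*with constant orthonormal vectors $q_i$. The components of all its real solutions belong to $\mathcal H$.*

**Proof.** Select a definable orthogonal matrix $Q(x)$ of eigenvectors of the Hessian. The entries of $Q(x(t))$ are bounded and eventually monotone, so $Q$ converges and $\dot Q$ is integrable near infinity. The substitution $v=Qw$ and (F4) give (5).

By the cyclic vector lemma [2, Ch. 5] and (F3), there is a substitution $v=Sw$, with $S\in GL_n(\mathcal H[\mathrm i])$, that makes (3) upper triangular. Let $S_1,\dots,S_n$ be the columns of $S$, and let $\sigma_1,\dots,\sigma_n$ be the diagonal coefficients of the new system. For each $k$,

$$(S_1\wedge\dots\wedge S_k)\exp\int(\sigma_1+\dots+\sigma_k) \tag{6}$$

is an exterior product of $k$ independent complex solutions of (3).

Expand (6) in exterior products of the $v_i$. The products of the $E_i$ lie in $\mathcal H$, so their ratios have finite or infinite limits. Thus (6), divided by its norm, converges. The same holds for $S_1\wedge\dots\wedge S_k$, whose components lie in $\mathcal H[\mathrm i]$. Consequently $\exp\big(\mathrm i\int\operatorname{Im}(\sigma_1+\dots+\sigma_k)\big)$ converges, and the integral in its exponent is bounded.

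It follows from (F3) that $\exp\int\sigma_k\in\mathcal H[\mathrm i]$ for all $k$. The triangular system is then solved by quadratures within $\mathcal H[\mathrm i]$. □

For the rest of this section assume that $\Lambda=\infty$. Let $O$ be the set of points of the open cube near which $\lambda$ is positive and of class $C^{n+2}$. We may take $t_0$ so that $x(t)\in O$ for $t\ge t_0$. Introduce

$$W=-\nabla f/\lambda,\qquad s=\int_{t_0}^t\lambda(x(\tau))\,d\tau,\qquad y(s)=x(t).$$

Then $y(s)$, $0\le s<\infty$, is an orbit of $W$ in $O$. Let $Y(s)$ be the derivative of the time-$s$ map of $W$ at $y(0)$.

From now on germs are regarded as functions of $s$, and a prime or $\partial$ means $d/ds=\lambda^{-1}d/dt$. The fields $\mathcal K$ and $\mathcal H$ remain Hardy fields.

**Lemma 2.** *The entries of $Y$ belong to $\mathcal H$. For some vector $\xi_0$ we have $\|Y(s)\xi_0\|\ge e^s/2$ for all large $s$.*

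**Proof.** If $v$ solves (3) with $v(t_0)=\xi$, then differentiation of the change of time gives

$$Y\xi=v(t)-\frac{\dot x(t)}{\lambda(x(t))}\int_{t_0}^t(\nabla\lambda(x(\tau)),v(\tau))\,d\tau .$$

This proves the first assertion.

By (5), for large $t$ and all real $c_1,\dots,c_n$,

$$\Big\|\sum c_iv_i(t)\Big\|\ge\tfrac12|c_1|E_1=\tfrac12|c_1|e^s.$$

The velocity $\dot x$ is a bounded solution of (3), so it is a combination of $v_2,\dots,v_n$. For $\xi_0=v_1(t_0)$, the coefficient of $v_1(t)$ in $Y\xi_0$ therefore equals one. □

Let $\mathcal F$ be the Hardy field generated by $R$, $\mathcal K$ and the entries of $Y$.

**Lemma 3.** *The unbounded germs of the form $h^\dagger$, $0\ne h\in\mathcal F$, have only finitely many different orders.*

**Proof.** Adjoining one element to a valued field raises the rational rank by at most one. By (F2), the group of orders of $\mathcal F$ thus has finite rank.

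Suppose that $h_1^\dagger\succ\dots\succ h_k^\dagger\succ1$. A nontrivial product of integer powers of the $h_i$ has unbounded logarithmic derivative, so by (4) it is not of order 1. Hence $k$ does not exceed the rank. □

Consider those orders in Lemma 3 that also occur in $\mathcal K$. Let $\mathcal N\subset\mathcal K$ be a finite set containing one positive representative of each. For a definable function $G$, put $G_0=G$ and $G_{j+1}=(\nabla G_j,W)$. These are the time derivatives of $G$ along the orbits of $W$. In particular,

$$g=(\nabla G(y),Y\xi)\quad\Rightarrow\quad g^{(j)}=(\nabla G_j(y),Y\xi). \tag{7}$$

**Lemma 4.** *Let $G$ be definable. Let $V$ be the real space of the germs $g$ in (7), $\xi\in R^n$, and suppose that $m=\dim V\ge1$. Then there are $a_1,\dots,a_m\in\mathcal F$ and weights $\nu_1\le\dots\le\nu_m$ in $\mathcal N\cup\{1\}$ such that $\nu_i\asymp\max(1,|a_i|)$ and the operators*

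$$P_0=1,\qquad P_i=(\partial-a_i)\cdots(\partial-a_1)$$

*satisfy $P_mV=0$ and*

$$\frac{1}{\nu_1\cdots\nu_i}P_i=\sum_{j=0}^i\frac{b_{ij}}{\nu_1\cdots\nu_j}\,\partial^j,\qquad b_{ii}=1, \tag{8}$$

*where all $b_{ij}$ have finite limits.*

**Proof.** Put $\rho(h)=\max(1,|h^\dagger|)$. By Lemma 3 we can choose a nonzero $h\in V$ for which $\rho(h)$ has the least order. Set $a_1=h^\dagger$. We claim that every nonzero $p=(\partial-a_1)g$, $g\in V$, satisfies $\rho(p)\succeq\rho(h)$.

Otherwise $a_1\succ1$ and $p^\dagger\prec a_1$. After subtracting a multiple of $h$ from $g$, we may assume that $q=g/h$ tends to $0$ or $\pm\infty$. Put $\tilde q=-p/(a_1h)$. By (4), $\tilde q^\dagger\sim-a_1$. Therefore $\tilde q$ also tends to $0$ or $\pm\infty$, and $\tilde q'\sim p/h=q'$.

Both $q$ and $\tilde q$ tend to zero if $q'$ is integrable, and both are unbounded otherwise. L'Hôpital's rule gives $q\sim\tilde q$, that is, $p/g\sim-a_1$. Then $g^\dagger=a_1+p/g\prec a_1$, contrary to the choice of $h$. This proves the claim.

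Repeat the construction with the $(m-1)$-dimensional space $(\partial-a_1)V\subset\mathcal F$, and so on. We obtain logarithmic derivatives $a_i$ of elements of $\mathcal F$ such that $P_mV=0$ and the orders of $\max(1,|a_i|)$ do not decrease.

For the moment take any positive $\nu_i\in\mathcal F$ of these orders, put $\nu_0=1$, and define $b_{ij}$ by (8). With missing coefficients taken as zero,

$$b_{ij}=\frac{\nu_j}{\nu_i}b_{i-1,j-1}-\frac{a_i}{\nu_i}b_{i-1,j}+\frac1{\nu_i}\Big(b_{i-1,j}'+b_{i-1,j}\sum_{j<k<i}\nu_k^\dagger\Big).$$

By induction and (4), all $b_{ij}$ are bounded and the last term tends to zero. If $\nu_j\prec\nu_{j+1}$, the same formula, starting from $b_{jj}=1$, shows that $b_{ij}\asymp1$ for all $i\ge j$. For such $j$, and for $j=m$, the coefficient $c_j$ of $\partial^j$ in $P_m$ therefore satisfies

$$c_j\asymp\nu_{j+1}\cdots\nu_m. \tag{9}$$

Next, all $c_j$ belong to $\mathcal K$. Indeed, let $k$ be the least index for which $\nabla G_0(y),\dots,\nabla G_k(y)$ are linearly dependent over $\mathcal K$. By (7), a monic operator of order $k$ over $\mathcal K$ annihilates $V$, so $m\le k$. The first $k$ gradients are independent at every large $s$, so $m\ge k$. A monic operator of order $m$ that annihilates $V$ is unique, and hence this operator is $P_m$.

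If $j<k$ are consecutive indices covered by (9), then $\nu_{j+1},\dots,\nu_k$ have the order of $|c_j/c_k|^{1/(k-j)}\in\mathcal K$. Thus the weights can be taken from $\mathcal N\cup\{1\}$. □

## 3. Basic Results.

Near a degenerate critical point, an individual linearization may describe neighbouring trajectories only at extremely small distances. We shall use (F5) to construct a set in which the difference of two trajectories obeys the equations $P_mg=0$ with small relative error, at any distance. Since the trajectories are bounded, this will exclude a cone of initial points.

In this section $|\cdot|$ denotes the maximum norm and the corresponding operator norm.

**Lemma 5.** *Let a $C^1$ vector function $w=(w_k)$ satisfy*

$$|w_k'-\kappa_kw_k|\le\tfrac12|\kappa_k|\,|w|,\qquad s\ge s_0,$$

*where the $\kappa_k$ are continuous and $|\kappa_k|\ge2\eta>0$. Put $w^\pm=\max\{|w_k|:\pm\kappa_k>0\}$, an empty maximum being zero. Then $w$ is unbounded if and only if $w^+>w^-$ at some time. This inequality, once valid, persists.*

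**Proof.** If $w^+=|w|>0$, each $|w_k|$ that realizes $w^+$ has derivative at least $\eta|w|$. If $w^-=|w|>0$, each $|w_k|$ that realizes $w^-$ has derivative at most $-\eta|w|$. Thus $w^+$ grows exponentially while $w^+>w^-$, and the difference $w^+-w^-$ cannot reach zero from above. If $w^+\le w^-$ always, then $|w|$ does not increase. □

For $D\subset O$, let $D^*$ be the set of points whose forward orbit under $W$ exists for all times and remains in $D$.

**Lemma 6.** *There is a countable family $\mathcal D$ of subsets of $O$, depending only on $f$ and the cube, with the following property. For every regular trajectory with $\Lambda=\infty$ there is $D\in\mathcal D$ such that, for all large $s$, the point $y(s)$ belongs to $D^*$ and is the vertex of a nonempty open truncated cone disjoint from $D^*$.*

**Proof.** *Step 1. An embedding.* For each $\nu\in\mathcal N$ choose a definable function $Z$ with $Z(y)=1/\nu$. Let $G$ run through the coordinate functions and these functions $Z$. All $G(y)$ are bounded. Lemma 4 applies to each $G$, since $Z(y)$ is not constant. We suppress the dependence of $m\le n$, $a_i$, $\nu_i$ and $b_{ij}$ on $G$.

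Let $\Pi_{G,j}$ be the product of at most $j$ of the functions $Z$ for which $\Pi_{G,j}(y)=1/(\nu_1\cdots\nu_j)$. Consider the definable map

$$J=(\Pi_{G,j}\,G_j)_{G,\ 0\le j\le m}.$$

Its components with $j=0$ are the coordinates and the functions $Z$ themselves. For a collection $d=(d_G)$ of functions of $s$, and for a vector $X=(X_{G,j})$, put

$$\hat d=\big(\Pi_{G,j}(y)\,d_G^{(j)}\big)_{G,j},\qquad B(s)X=\Big(\sum_{j=0}^m b_{mj}(s)X_{G,j}\Big)_G .$$

The matrix $B(s)$ has a limit.

Let $g_G=(\nabla G(y),Y\xi)$. Then $B\hat g=0$ by Lemma 4. By (7), the components of $dJ(y)Y\xi-\hat g$ are

$$G_j(y)\,(\nabla\Pi_{G,j}(y),Y\xi).$$

They vanish for $j=0$. For $j\ge1$, the first factor tends to zero by (4). The second is at most $n|\hat g|$ in absolute value, because $0<Z(y)<1$ and every $Z$ is among the functions $G$. Since $Y$ is invertible, it follows that

$$|B(s)\,dJ(y)\zeta|\le o(1)\,|dJ(y)\zeta|\quad\text{uniformly in }\zeta\in R^n. \tag{10}$$

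*Step 2. From tangents to chords.* Let $\omega\in(0,1)$ be a rational number, to be fixed in Step 3. Take a rational matrix $B_0$ with $|B(s)-B_0|\le\omega/2$ for large $s$. Let $A$ consist of the points of $O$ near which all $G$ are $C^{n+2}$ and at which

$$0<Z<1,\qquad |G_j|\le\omega\ \ (1\le j\le m),\qquad |B_0\,dJ\,\zeta|\le\omega|dJ\,\zeta|\ \ (\zeta\in R^n)$$

for all $Z$ and $G$. The set $A$ is definable, and $J(A)$ is bounded. By (4) and (10), $A$ contains the tail of $y$.

There are countably many possible pairs $(A,J)$. For each, fix a decomposition of $J(A)$ as in (F5), and let $\mathcal D$ consist of the preimages in $A$ of all the pieces. By non-oscillation, the tail of $y$ lies in one such preimage $D\subset A$. Hence $y(s)\in D^*$ for large $s$.

An arc in $J(D)$ is the image under $J$ of its projection to $R^n$. Integrating the last inequality in the definition of $A$ along the arcs from (F5), we obtain

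$$|B_0(J(p)-J(q))|\le M\omega\,|J(p)-J(q)|,\qquad p,q\in D. \tag{11}$$

Here $M$ has been adjusted to the maximum norm. It does not depend on $\omega$.

Let $z(s)$ be any orbit of $W$ lying in $D$, and put $d_G=G(z)-G(y)$. The components of $J(z)-J(y)-\hat d$ are

$$G_j(z)\,\big(\Pi_{G,j}(z)-\Pi_{G,j}(y)\big).$$

They are bounded by $n\omega|\hat d|$, again because the $Z$ are among the $G$. Together with (11), this gives

$$|B(s)\hat d|\le C_1\omega|\hat d|,\qquad s\ge s_0. \tag{12}$$

The constant $C_1$ is independent of $\omega$ and $z$, and $s_0$ is independent of $z$. Also, $\hat d$ is bounded, by the definition of $A$.

*Step 3. A diagonally dominant system.* Choose $\theta\in(0,1)$ different from all the finite limits of the $a_i$, for all $G$. Put

$$\kappa_{G,i-1}=a_i-\theta-\sum_{k<i}\nu_k^\dagger,\qquad 1\le i\le m.$$

If $\nu_i=1$, the sum vanishes. If $\nu_i\to\infty$, it is $o(\nu_i)$ by (4). Hence there is $\eta\in(0,1)$, independent of $\omega$, such that $|\kappa_{G,i-1}|\ge2\eta\nu_i$ for all $G$, all $i$ and large $s$.

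Define

$$w_{G,i}=\frac{e^{-\theta s}P_id_G}{\eta^i\,\nu_1\cdots\nu_i},\qquad 0\le i\le m,$$

and let $w$ be the vector of the components with $i<m$. Differentiation gives

$$w_{G,i-1}'=\kappa_{G,i-1}w_{G,i-1}+\eta\nu_iw_{G,i},\qquad 1\le i\le m. \tag{13}$$

The matrices $(b_{ij})$ are bounded and triangular with unit diagonal, so their inverses are bounded. Thus (8) and (12) imply

$$\max_G|w_{G,m}|\le C_2\omega\max_{G,\ i\le m}|w_{G,i}|,$$

where $C_2$ is independent of $\omega$. Fix $\omega$ so that $C_2\omega\le1/2$. Then $|w_{G,m}|\le|w|$, and $w$ satisfies the hypothesis of Lemma 5. Since $\hat d$ is bounded, so is $w$. We conclude that, for all large $s_1$,

$$z(s_1)\in D^*\quad\Rightarrow\quad w^+(s_1)\le w^-(s_1). \tag{14}$$

*Step 4. The cone.* Construct $\tilde w$ in the same way from $g_G=(\nabla G(y),Y\xi_0)$, with $\xi_0$ from Lemma 2. It satisfies (13) with $\tilde w_{G,m}=0$. Its components include those of $e^{-\theta s}Y\xi_0$, so it is unbounded. By Lemma 5, $\tilde w^+(s_1)>\tilde w^-(s_1)$ for all large $s_1$.

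For fixed $s_1$, the formula for $w(s_1)$ defines a $C^1$ function of the point $z(s_1)$ near $y(s_1)$. This function vanishes at $y(s_1)$, and its derivative in the direction $Y(s_1)\xi_0$ is $\tilde w(s_1)$. Therefore $w^+(s_1)>w^-(s_1)$ on an open truncated cone around this direction. By (14), the cone does not meet $D^*$. □

**Theorem 1.** *Let $f$ be real analytic on $R^n$. There is a Lebesgue null set $E\subset R^n$ such that, if $x_0\notin E$ and the solution of (1) is bounded and non-oscillating, then*

$$\int_0^\infty\lambda(x(t))\,dt<\infty\qquad\text{and}\qquad\lambda(x(t))=o(1/t). \tag{15}$$

*In particular, the solution operators of (3) from time $\tau$ to time $t$ are bounded uniformly in $t\ge\tau\ge0$.*

**Proof.** It suffices to treat the regular trajectories in each of the countably many cubes. For $D\in\mathcal D$, let $N_D$ be the set of points of $D^*$ that are vertices of nonempty open truncated cones disjoint from $D^*$. Such points are not density points of the closure of $D^*$. By Lebesgue's density theorem, $N_D$ is null.

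If a regular trajectory has $\Lambda=\infty$, then by Lemma 6 we have $x(k)\in N_D$ for some integer $k$ and some $D\in\mathcal D$. This confines $x_0$ to a countable union of null sets.

Finally, $t\lambda(x(t))$ belongs to a Hardy field and so has a finite or infinite limit. If the integral converges, the limit is zero. □

**Corollary 1.** *By (NO), relations (15) hold for almost every $x_0$ whose trajectory is bounded. If, in addition, the sublevel sets of the analytic function $f$ are bounded, they hold for almost every $x_0\in R^n$.*

## 4. The Algorithm and Its Total Error.

Consider Euler's method as performed on a computer with $l$ binary digits:

$$\tilde x_{k+1}=\tilde x_k-h\big(\nabla f(\tilde x_k)+p_k\big)+q_k,\qquad kh<T, \tag{16}$$

$$\|\tilde x_0-x_0\|\le\delta_0,\qquad\|p_k\|\le\delta,\qquad\|q_k\|\le\sigma2^{-l}.$$

Here $\delta_0$ and $\delta$ bound the errors in the initial point and in the computed gradient, and $q_k$ is the round-off error of the update. The errors are otherwise arbitrary.

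Let $\Gamma$ be the length of the bounded trajectory $x(t)$. Take a closed ball containing its 1-neighbourhood. On this ball let $L$ bound the norm of the Hessian, and let $L_2$ be a Lipschitz constant of the Hessian.

**Theorem 2.** *Let the trajectory be bounded with $\Lambda<\infty$, as is the case under the hypotheses of Theorem 1. Put*

$$C=e^{\Lambda+2},\qquad \Delta=(\delta_0+T\delta)+L\Gamma h+\frac Th\,\sigma2^{-l}.$$

*If $hL\le1$, $hL_2\Gamma\le1$ and $C\Delta\max(1,L_2T)\le1$, then*

$$\max_{kh\le T}\|\tilde x_k-x(kh)\|\le C\Delta. \tag{17}$$

**Proof.** Let $e_k=\tilde x_k-x(kh)$, and let $\Gamma_k$ be the length of the trajectory over $[kh,(k+1)h]$. The truncation error of step $k$ is at most $hL\Gamma_k$.

If $\|e_k\|\le1$, the mean of the Hessian on the segment from $x(kh)$ to $\tilde x_k$ has its spectrum in $[-\lambda(x(kh))-L_2\|e_k\|,\ L]$. Hence

$$\|e_{k+1}\|\le\big(1+h\lambda(x(kh))+hL_2\|e_k\|\big)\|e_k\|+hL\Gamma_k+h\delta+\sigma2^{-l}.$$

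The function $\lambda$ is $L_2$-Lipschitz, so $\sum_kh\lambda(x(kh))\le\Lambda+hL_2\Gamma\le\Lambda+1$.

Suppose that (17) holds up to index $k$ and that $(k+1)h\le T$. The product of the amplification factors up to that index is then at most $\exp(\Lambda+1+L_2TC\Delta)\le C$. This gives (17) at index $k+1$. □

The three terms of $\Delta$ are the inherent error, the error of the method and the round-off error. Their common factor $C$ does not depend on $T$.

**Corollary 2.** *Under the hypotheses of Theorem 1, method (16) finds $x_\infty$, and the trajectory at the grid points, with accuracy $\varepsilon\in(0,1)$ using*

$$O(\varepsilon^{-2/\beta})\ \text{steps}\qquad\text{and}\qquad l=\frac3\beta\log_2\frac1\varepsilon+O(1)\ \text{digits},$$

*provided that $\delta_0\le c\,\varepsilon^{1/\beta}$ and $\delta\le c\,\varepsilon^{2/\beta}$. Here $\beta$ is from (2), and the constants, including $c>0$, depend on $f$, $x_0$ and $\sigma$.*

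**Proof.** Choose $T\ge2/\varepsilon$ of order $\varepsilon^{-1/\beta}$ so that $\|x(t)-x_\infty\|\le\varepsilon/2$ for $t\ge T-1$. Take

$$h=c_1/T,\qquad \delta_0\le c_1/T,\qquad \delta\le c_1/T^2,\qquad 2^{-l}\le c_1^2/T^3.$$

Then $\Delta\le(2+L\Gamma+\sigma)c_1/T$. For small $c_1$, Theorem 2 applies and $C\Delta\le\varepsilon/2$. □

**Corollary 3.** *Under the hypotheses of Theorem 1, suppose that $x_\infty$ is a local minimum. Then there is $\gamma>0$ such that the exact gradient descent $x_{k+1}=x_k-h\nabla f(x_k)$ satisfies*

$$\sup_{k\ge0}\|x_k-x(kh)\|=O(h^\gamma),\qquad h\to0.$$

**Proof.** Theorem 2 gives the error $O(h)$ up to $T=c/h$, for a small $c>0$. By (2), the last of these iterates lies within $O(h^\beta)$ of $x_\infty$. At that iterate $\varphi_k=f(x_k)-f(x_\infty)=O(h^{2\beta})$.

Near $x_\infty$ we have the Łojasiewicz inequality $\|\nabla f\|\ge c'(f-f(x_\infty))^\vartheta$ with $\vartheta\in[1/2,1)$. As in [1], combine it with

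$$\varphi_k-\varphi_{k+1}\ge\tfrac12\|\nabla f(x_k)\|\,\|x_{k+1}-x_k\|$$

to get $\|x_{k+1}-x_k\|\le C'(\varphi_k^{1-\vartheta}-\varphi_{k+1}^{1-\vartheta})$. The later iterates therefore stay near $x_\infty$, and their path has length $O(h^{2\beta(1-\vartheta)})$. In view of (2), we may take $\gamma=2\beta(1-\vartheta)$. □

## 5. Sharpness of the Results.

**Remark 1.** *The null set cannot be dropped from Theorem 1 or Corollary 2, even for a polynomial in two variables and a trajectory tending to a global minimum.*

Let $f=\frac14(x_2^2-x_1^{2b})^2$ with an integer $b\ge2$. The trajectory from $(1,0)$ runs along the axis to the origin. On it $\lambda=x_1^{2b}\asymp t^{-b/(2b-1)}$, so $\Lambda=\infty$.

In the invariant region $x_1>0$, $0<x_2<x_1^b$, the coordinate $x_1$ decreases, $x_2$ increases, and

$$\ln x_2-\frac{x_1^{2-2b}}{2b(b-1)}$$

is a first integral. Hence, for $0<\varepsilon<1$, the trajectory from $(1,\zeta)$ tends to $(\varepsilon,\varepsilon^b)$ when

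$$\zeta=\varepsilon^b\exp\Big(-\frac{\varepsilon^{2-2b}-1}{2b(b-1)}\Big).$$

To determine the limit with accuracy $\varepsilon/2$, one therefore needs at least a constant times $\varepsilon^{2-2b}$ correct digits of the initial point, whatever method is used.

**Remark 2.** *Negative curvature can persist for an open set of initial points, and the exponent of $t$ in (15) cannot be improved for all analytic $f$.*

Let $f=(1-\|x\|^2)^{2b}$ on $R^2$, $b\ge2$, and let $0<\|x_0\|<1$. The radius $\varrho=\|x(t)\|$ increases to 1, and the tangential eigenvalue of the Hessian equals $-\dot\varrho/\varrho$. For large $t$ we get $\lambda=\dot\varrho/\varrho\asymp t^{-1-1/(2b-2)}$. Moreover, $\Lambda\ge\ln(1/\|x_0\|)$, so $\Lambda$ need not be essentially bounded on a compact set.

**Remark 3.** *Analyticity cannot be replaced by infinite differentiability in Theorem 1.*

Take the even $C^\infty$ function on the line with

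$$f'(x)=e^{-1/x}\big(\sin^2(1/x)+e^{-1/x}\big),\qquad x>0.$$

Every trajectory tends monotonically to the unique minimizer $0$, and so is non-oscillating. The function $f'(x(t))$ solves (3). For $x_0\ne0$, the ratios $f'(x(t))/f'(x(\tau))$, $t\ge\tau$, are unbounded. Thus $\Lambda(x_0)=\infty$ for all $x_0\ne0$.

## 6. Concluding Remarks.

The closest earlier results known to us are the theorems on avoidance of strict saddles. They rest on the centre-stable manifold theorem; see [11,14] for gradient descent. For the flow, they give $\lambda(x_\infty)=0$ for almost every $x_0$ with a bounded trajectory. Together with (2), this bounds the amplification by $\exp(O(T^{1-\beta}))$ when $\beta<1$, which still requires a number of digits that is a power of $1/\varepsilon$. The Hessian at the limit cannot settle the question, since it vanishes in Remark 1.

Elkabetz and Cohen [7] bound the distance between gradient descent and gradient flow through the integral of the least eigenvalue along the trajectory. They control this integral for particular neural network models. The argument of Theorem 2 is of the same classical kind. What is new is that the integral $\Lambda$ is finite for typical non-oscillating trajectories of every analytic function. Long-time error estimates for gradient systems with hyperbolic equilibria can be found in [17].

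Several ingredients are borrowed. Factorization of an operator by means of its solutions is classical [15], the argument of Lemma 3 belongs to Rosenlicht's theory of rank [16], and Lemma 5 is the usual cone argument. Quasi-convex decompositions were applied to gradient trajectories in [10]. Here such a decomposition is applied to a map of weighted time derivatives that contains its own weights. This allows rates of contraction and expansion of entirely different orders to be treated together.

The proof gives no effective bound for $\Lambda(x_0)$. Also, (17) requires $\Delta=O(1/T)$, and we do not claim that typical trajectories are Lyapunov stable. Whether Corollary 3 holds with $\gamma=1$ is left open.
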